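\documentclass[11pt,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.75cm]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{axiom}{Axiom}
\newtheorem*{property}{Property}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{fact}{Fact}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Xvec}{\boldsymbol{X}}
\newcommand{\Yvec}{\boldsymbol{Y}}
\newcommand{\evec}{\boldsymbol{e}}

\begin{document}

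\title[Robust Conditional Mean Allocation: A Short Proof]{A Short Proof of the Characterization of\\ Robust Conditional Mean Allocation Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}


\thanks{\textit{Key Words and Phrases:} Allocation Mechanisms, Frictions, Conditional Mean Risk Sharing, Conditional Risk Measures, Local Property.}
\thanks{\textit{JEL Classification:} C02, D51, D81, G22.}
\thanks{\textit{2020 Mathematics Subject Classification:} 46A22, 46E30, 91B05, 91G70.}

\begin{abstract}
A platform that pools random endowments may pay out less than it collects. For economies with at least three agents and integrable endowments, Ghossoub, Principi, and Wang showed that feasibility and nine further conditions characterize the mechanisms that pay each agent a worst-case conditional expectation of her endowment. We give a short proof of their theorem in its full generality. Besides elementary integration theory, it uses only the real-valued Hahn-Banach theorem and the duality between $L^1$ and $L^\infty$. The idea is to integrate an agent's allocation over an observable event, and to notice that every density supporting the resulting functional vanishes off that event. The proof also shows that the worst case can be taken to be attained, and that six of the nine conditions imply the other three, as well as feasibility. In particular, neither continuity nor symmetry among the agents has to be assumed.
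\end{abstract}

\maketitle

\section{Introduction}

When agents pool their random endowments, some rule must say what each of them takes home. A prominent choice gives every agent the conditional expectation of her own endowment given the total. This \textit{Conditional Mean Risk Sharing} rule appears in Landsberger and Meilijson \cite{LM}, was studied in detail by Denuit and Dhaene \cite{DD}, and was axiomatized by Jiao et al.\ \cite{JKLW}. It pays out the whole of the pool, and so leaves no room for fees or other costs of exchange.

Ghossoub, Principi, and Wang \cite{GPW} brought such costs into the axiomatic theory. Their axiom of \textit{Frictional Participation} says that dividing an endowment between two accounts cannot lower the cost that it bears. Their main representation result \cite[Theorem 2]{GPW} concerns $n\geq 3$ agents with endowments in $L^1$. It states that feasibility, Frictional Participation, and eight other conditions hold exactly when each agent receives the infimum of the conditional expectations of her endowment over a common set of probability measures. These measures are absolutely continuous with respect to the reference probability, and they agree with it on the conditioning information.

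The axioms reduce the mechanism to a monotone superlinear mapping $h$ from $L^1$ onto the integrable random variables that are measurable for a smaller $\sigma$-algebra. The substance of the theorem is the representation of $h$. In \cite{GPW}, $h$ is first written as an envelope of linear operators by means of the Hahn-Banach-Kantorovich theorem. A measure is then constructed from each operator, and a theorem of Pfanzagl \cite{Pf} is used to identify the operator as a conditional expectation. Another route is offered by the theory of conditional risk measures, as in Detlefsen and Scandolo \cite{DS}, Trevi\~no-Aguilar \cite{TA}, and Bion-Nadal and Di Nunno \cite{BD}. It relies on the \textit{local property} $h(\one_AY)=\one_Ah(Y)$ for observable events $A$. This property is not among the axioms, and its usual derivation applies to bounded $Y$. Reaching all of $L^1$ in that way takes a continuity theorem for $h$ and an approximation argument.

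In this paper, we prove the theorem without any of these steps. We apply the ordinary Hahn-Banach theorem to the real-valued functionals
\[
\phi_A(Y):=\E[\one_Ah(Y)],
\]
one for each observable event $A$. Every density supporting $\phi_A$ is nonnegative and has zero mass on $A^c$. Hence $\phi_A(Y)$ depends only on the values of $Y$ on $A$, whether or not $Y$ is bounded. It follows in two lines that the densities supporting $\phi_\Omega$ are the required probability measures.

The argument gives somewhat more than the original statement (Theorem \ref{thm:main}). Feasibility, Agent Anonymity, Zero Preserving, and Continuity from Above are never used, so they follow from the other six conditions. (For feasibility, this was already remarked in \cite{GPW}.) Moreover, the set of measures that we construct contains a worst case for each endowment. The frictionless case follows at once (Corollary \ref{cor:linear}). We neither use nor reprove \cite[Theorem 1]{GPW}, which represents mechanisms that need not be monotone by abstract linear operators.

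Section \ref{sec:economy} recalls the model, and Section \ref{sec:rep} states the axioms and the theorem. Section \ref{sec:discussion} compares our proof with earlier ones and records what it borrows from them. Section \ref{sec:conclusion} offers closing remarks. Complete proofs are in the Appendices.

\section{The Economy}\label{sec:economy}

\subsection{Endowments and Information}
The model and most of the notation are those of \cite{GPW}. We work on an arbitrary probability space $(\Omega,\F,\PP)$, with expectation $\E$. The sub-$\sigma$-algebras of $\F$ form the set $\Sigma$. Equalities, inequalities, and measurability of random variables are understood up to $\PP$-null sets, and an infimum of random variables is their greatest lower bound in the almost sure order. For $\K\in\Sigma$, we abbreviate $L^1(\Omega,\K,\PP)$ to $L^1(\K)$, and we put $\X:=L^1(\F)$.

The agents are indexed by $[n]:=\{1,\ldots,n\}$, where $n\geq3$. A \textit{profile} of endowments is a vector $\Xvec=(X_1,\ldots,X_n)\in\X^n$, and its total is $S^{\Xvec}:=\sum_iX_i$. The mechanism observes this total together with some information $\G\in\Sigma$. Accordingly, $\G^S$ stands for the $\sigma$-algebra generated by $\G$ and $S\in\X$, and $\G^{\Xvec}:=\G^{S^{\Xvec}}$.

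Let $\evec^{(1)},\ldots,\evec^{(n)}$ be the standard basis of $\R^n$. For $i\neq j$ and $T\in\X$, we say that $\Yvec$ \textit{arises from $\Xvec$ when $i$ transfers $T$ to $j$} if
\[
\Yvec=\Xvec-T\evec^{(i)}+T\evec^{(j)}.
\]

\subsection{Allocation Mechanisms}
A mapping $H:\X^n\times\Sigma\to\X^n$ assigns the payoff $H_i(\Xvec|\G)$ to agent $i$.

\begin{definition}
The mapping $H$ is an \textit{allocation mechanism}, written $H\in\mathcal{AM}$, if it is feasible in the sense that $\sum_iH_i(\Xvec|\G)\leq S^{\Xvec}$ for all $\Xvec$ and $\G$.
\end{definition}

Whether or not $H$ is feasible, the \textit{local frictional cost} borne by agents $i$ and $j$ is
\[
\mathcal{C}^{\Xvec,\G}_{i,j}(H):=X_i+X_j-H_i(\Xvec|\G)-H_j(\Xvec|\G).
\]

\section{Allocation Mechanisms with Frictions}\label{sec:rep}

\subsection{Axioms and Properties}
We recall the five axioms and four properties of \cite{GPW}. Each is required for every $\G\in\Sigma$, every profile $\Xvec$, and all distinct agents $i$ and $j$.\footnote{In \cite{GPW}, the axioms also allow $i=j$. This adds nothing. IF, OA, and FP are then trivial, and SI becomes ZP, which is already the case $\alpha=0$ of SI with $i\neq j$.}

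\begin{axiom}[\textbf{Internal Fairness -- IF}]
If $X_i\geq X_j$, then $H_i(\Xvec|\G)\geq H_j(\Xvec|\G)$.
\end{axiom}

\begin{axiom}[\textbf{Agent Anonymity -- AA}]
$H_i(X_{\pi(1)},\ldots,X_{\pi(n)}|\G)=H_{\pi(i)}(\Xvec|\G)$ for each permutation $\pi$ of $[n]$.
\end{axiom}

\begin{axiom}[\textbf{Operational Anonymity -- OA}]
If $\Yvec$ arises from $\Xvec$ when $i$ transfers $X_i$ to $j$, then $H_k(\Yvec|\G)=H_k(\Xvec|\G)$ for each $k\notin\{i,j\}$.
\end{axiom}

\begin{axiom}[\textbf{Frictional Participation -- FP}]
If $X_j=0$, and $\Yvec$ arises from $\Xvec$ when $i$ transfers some $T\in\X$ to $j$, then $\mathcal{C}^{\Yvec,\G}_{i,j}(H)\geq\mathcal{C}^{\Xvec,\G}_{i,j}(H)$.
\end{axiom}

\begin{axiom}[\textbf{Scale Invariance -- SI}]
If $X_j=0$, $\alpha\in[0,1]$, and $\Yvec$ arises from $\Xvec$ when $i$ transfers $\alpha X_i$ to $j$, then $H_j(\Yvec|\G)=\alpha H_i(\Xvec|\G)$.
\end{axiom}

Thus a merger does not affect third parties, opening a second account never pays, and a fraction of an endowment earns the same fraction of its payoff. The four properties deal with empty accounts, information, and limits.

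\begin{property}[\textbf{Zero Preserving -- ZP}]
If $X_i=0$, then $H_i(\Xvec|\G)=0$.
\end{property}

\begin{property}[\textbf{Information Anonymity -- IA}]
$H_i(\Xvec|\G)$ is $\G^{\Xvec}$-measurable.
\end{property}

\begin{property}[\textbf{Information Backtracking -- IB}]
If $X_i$ is $\G^{\Xvec}$-measurable, then $H_i(\Xvec|\G)=X_i$.
\end{property}

\begin{property}[\textbf{Continuity from Above -- CA}]
If $S\in\X$ and $Y_m\downarrow Y$ in $\X$ (such a sequence is dominated by $|Y_1|+|Y|$), then
\[
H_i\big(Y_m\evec^{(i)}+(S-Y_m)\evec^{(j)}\,\big|\,\G\big)\downarrow H_i\big(Y\evec^{(i)}+(S-Y)\evec^{(j)}\,\big|\,\G\big).
\]
\end{property}

\subsection{Representation of Allocation Mechanisms}

\subsubsection{Robust Conditional Mean Allocation Mechanisms}
For $\K\in\Sigma$, let $\bigtriangleup^{\PP}(\F|\K)$ consist of the probability measures $Q\ll\PP$ on $\F$ that coincide with $\PP$ on $\K$.

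\begin{definition}\label{def:robust}
A mapping $H:\X^n\times\Sigma\to\X^n$ is a \textit{robust conditional mean allocation mechanism with common ambiguity sets} if there are nonempty sets $\Q(S,\G)\subseteq\bigtriangleup^{\PP}(\F|\G^S)$, indexed by $S\in\X$ and $\G\in\Sigma$, such that
\begin{equation}\label{eq:main}
H_i(\Xvec|\G)=\inf_{Q\in\Q(S^{\Xvec},\G)}\E^Q\big[X_i\,\big|\,\G^{\Xvec}\big]\qquad\text{for all }\Xvec,\ \G,\text{ and }i.
\end{equation}
\end{definition}

As in \cite{GPW}, the notation presupposes that the elements of $\X$ are integrable under each $Q$ involved.\footnote{Allowing infinite conditional expectations would give nothing more. Formula \eqref{eq:main}, applied to the profile $(-|X|,S+|X|,0,\ldots,0)$, bounds $\E^Q[|X|\,|\,\G^S]$ by a $\PP$-integrable random variable. Since $Q=\PP$ on $\G^S$, this gives $\E^Q[|X|]<\infty$.} The equivalence of (i) and (ii) below is \cite[Theorem 2]{GPW}.

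\begin{theorem}\label{thm:main}
Let $n\geq3$ and $\X=L^1(\F)$. For any mapping $H:\X^n\times\Sigma\to\X^n$, these three statements are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $H\in\mathcal{AM}$, and $H$ satisfies IF, AA, OA, FP, SI, ZP, IA, IB, and CA.
\item $H$ is a robust conditional mean allocation mechanism with common ambiguity sets.
\item $H$ satisfies IF, OA, FP, SI, IA, and IB.
\end{enumerate}
When they hold, the sets $\Q(S,\G)$ can be chosen so that they are convex, each of their members has a bounded density, and every infimum in \eqref{eq:main} is attained.
\end{theorem}

Attainment means that one measure, which may depend on $X_i$, $S^{\Xvec}$, and $\G$, achieves the infimum almost surely. The proof describes the ambiguity set through unconditional expectations alone. Its densities are the bounded $Z\geq0$ such that
\[
\E[ZY]\geq\E\big[H_1(Y,S-Y,0,\ldots,0|\G)\big]\qquad\text{for all }Y\in\X.
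\]
In words, they are the linear prices that value every endowment at no less than its expected payout.

\subsubsection{The Frictionless Case}
Following \cite{GPW}, we write FP* for the version of FP in which the two costs are equal. The next result is the counterpart of \cite[Proposition 2]{GPW}.

\begin{corollary}\label{cor:linear}
In the setting of Theorem \ref{thm:main}, $H$ satisfies IF, OA, FP*, SI, IA, and IB if and only if it satisfies Definition \ref{def:robust} with every $\Q(S,\G)$ a singleton.
\end{corollary}

\section{A Discussion of the Mathematical Contribution}\label{sec:discussion}

The proof has two parts. The first, Lemma \ref{lem:reduction}, replaces $H$ by a mapping $h$ of one variable. This reduction is due to Jiao et al.\ \cite[Proposition 1]{JKLW} and Ghossoub et al.\ \cite{GPW}. Our only change is to obtain equal treatment of the agents from IF, so that no permutations are needed. The second part, Proposition \ref{prop:conditional}, represents $h$. It is the proof of this proposition, and not its statement, that we put forward as a simplification.

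The corresponding result in \cite{GPW} is Proposition B.2 there. It rests on the Dedekind completeness of $L^1$, an extension theorem for operators, the transfer of continuity to each supporting operator, the construction of a countably additive measure, and Pfanzagl's theorem \cite{Pf}. The converse implication of the theorem uses the countable sup property as well. None of these is needed here.\footnote{That proposition is stated for sublinear mappings that are continuous from above. Applied to $Y\mapsto-h(-Y)$, it calls for continuity of $h$ from below, whereas CA is continuity from above. The point does not arise in our proof, which uses neither.} Filipovi\'c et al.\ \cite{FKV} and Kovacevic \cite{Ko} also study conditional risk mappings on $L^p$ through convex analysis for vector-valued functions.

Closer to our argument are the proofs that use real-valued duality. Detlefsen and Scandolo \cite{DS} apply the static representation theorem to the expectation of a conditional risk measure on $L^\infty$. Bion-Nadal and Di Nunno \cite[Theorem 2.1]{BD} proceed similarly in $L^p$. They assume the local property and a Fatou property, apply Fenchel-Moreau duality, and return to conditional statements through two lemmas on upward directed families. Trevi\~no-Aguilar \cite[Section 2]{TA} assumes conditional convexity, which yields the local property. For risk measures with values in $L^1$, that paper proves norm continuity by the extended Namioka-Klee argument of Biagini and Frittelli \cite{BF}, separates a point from the acceptance set, and finishes with an exhaustion argument. To use either $L^p$ result here, one must first derive the local property. For bounded random variables this is standard (see Cheridito et al.\ \cite{CDK}), and the extension to $L^1$ can be made by truncation once $h$ is known to be continuous.

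In our proof, identity \eqref{eq:mass} takes the place of the continuity theorem for $h$, the bounded case, and the truncation. Since the scalar minimum is attained, directed families and exhaustion are not needed either. What remains is one classical lemma on real-valued functionals, used once for locality and once for the representation.

Several ingredients are borrowed. Passing to $\E[h(\cdot)]$, testing on indicators to obtain $Q=\PP$ on the smaller $\sigma$-algebra, and concluding from the equality of two means all occur in \cite{BD}, in the tradition of \cite{DS}. Testing on $\one_AY$ to obtain a conditional inequality occurs in \cite[Proposition 2.9]{TA}. Lemma \ref{lem:scalar} is the familiar attained representation of finite coherent risk measures, without cash additivity (see Kaina and R\"uschendorf \cite{KR}), and the redundancy of CA is to be expected from \cite{BF,TA}. For linear $h$, Proposition \ref{prop:conditional} belongs to the classical theory of projections on $L^1$; see Douglas \cite{Do} and Dodds et al.\ \cite{DHP}. The step for which we know no earlier source is the derivation of the local property of a nonlinear $h$ from the supports of the densities that represent the functionals $\phi_A$.

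\section{Conclusion}\label{sec:conclusion}

With at least three agents and endowments ranging over $L^1$, six conditions characterize the robust conditional mean allocation mechanisms with common ambiguity sets, and real-valued duality suffices to prove it. Each of the two standing assumptions has a clear role. The third agent absorbs the balance, so that two endowments can vary freely while the total stays fixed. The choice of $L^1$ ensures that every positive linear functional has a density. This fails on $L^\infty$ in general, and we make no claim that continuity could be dropped there.

\appendix

\section{Functional-Analytic Background}

A mapping $h$ from $\X$ to $\R$ or to $\X$ is \textit{monotone} if $X\geq Y$ implies $h(X)\geq h(Y)$. It is \textit{superlinear} if $h(X+Y)\geq h(X)+h(Y)$ and $h(\alpha X)=\alpha h(X)$ for all $X,Y\in\X$ and $\alpha\geq0$. In that case $h(0)=0$ and $h(-X)\leq-h(X)$. For $\K\in\Sigma$, a \textit{$\K$-valuation} is a monotone superlinear mapping $h:\X\to L^1(\K)$ with $h(W)=W$ for all $W\in L^1(\K)$.

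We quote two textbook results; see, for instance, \cite{AB}.

\begin{fact}[Hahn-Banach]\label{fact:HB}
Let $\phi:\X\to\R$ be superlinear. A linear functional that dominates $\phi$ on a subspace of $\X$ has a linear extension that dominates $\phi$ on $\X$.
\end{fact}

\begin{fact}[The dual of $L^1$]\label{fact:dual}
Every bounded linear functional on $\X$ has the form $Y\mapsto\E[ZY]$ for some $Z\in L^\infty(\Omega,\F,\PP)$.
\end{fact}

\section{Representations of Superlinear Mappings}

\subsection{Real-Valued Mappings}
For $\phi:\X\to\R$, let
\[
D(\phi):=\big\{Z\in L^\infty(\Omega,\F,\PP):Z\geq0,\ \text{and}\ \E[ZY]\geq\phi(Y)\text{ for all }Y\in\X\big\}.
\]
The following lemma is classical. We prove it so that the whole argument is on the page.

\begin{lemma}\label{lem:scalar}
If $\phi:\X\to\R$ is monotone and superlinear, then $\phi(X)=\min_{Z\in D(\phi)}\E[ZX]$ for every $X\in\X$.
\end{lemma}

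\begin{proof}
Since $\phi(-X)\leq-\phi(X)$, the linear functional $tX\mapsto t\phi(X)$ dominates $\phi$ on $\R X$. Fact \ref{fact:HB} extends it to a linear $f\geq\phi$ on $\X$. This $f$ is positive, because $f(Y)\geq\phi(Y)\geq0$ for $Y\geq0$. It is also bounded. Otherwise, as $|f(Y)|\leq f(|Y|)$, there would be $Y_m\geq0$ with $\E[Y_m]\leq2^{-m}$ and $f(Y_m)\geq m$, and then $f(\sum_kY_k)\geq m$ for every $m$. By Fact \ref{fact:dual}, $f=\E[Z\,\cdot\,]$ for a bounded $Z$, and $Z\geq0$ by positivity. Thus $Z\in D(\phi)$ and $\E[ZX]=\phi(X)$.
\end{proof}

\subsection{Representation by Conditional Expectations}

\begin{proposition}\label{prop:conditional}
Let $h$ be a $\K$-valuation, and let $\Q$ be the convex set of measures whose $\PP$-densities lie in $D(\E[h(\cdot)])$. Then $\Q\subseteq\bigtriangleup^{\PP}(\F|\K)$, and
\[
h(Y)=\min_{Q\in\Q}\E^Q[Y|\K]\qquad\text{for all }Y\in\X.
\]
\end{proposition}

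\begin{proof}
For $A\in\K$, the functional $\phi_A(Y):=\E[\one_Ah(Y)]$ is monotone and superlinear. Let $Z\in D(\phi_A)$ and $B\in\K$. Since $h(\pm\one_B)=\pm\one_B$, the inequality $\E[ZY]\geq\phi_A(Y)$ at $Y=\pm\one_B$ gives
\begin{equation}\label{eq:mass}
\E[Z\one_B]=\PP(A\cap B).
\end{equation}

Taking $B=A^c$ in \eqref{eq:mass}, we see that every $Z\in D(\phi_A)$ vanishes off $A$. By Lemma \ref{lem:scalar}, it follows that $\phi_A(Y)=\phi_A(\one_AY)$ for all $Y\in\X$. Using this for both $A$ and $A^c$, we obtain
\begin{equation}\label{eq:local}
\phi_\Omega(\one_AY)=\phi_A(\one_AY)+\phi_{A^c}(\one_AY)=\phi_A(Y)+\phi_{A^c}(0)=\E[\one_Ah(Y)].
\end{equation}

Now let $Q\in\Q$ have density $Z\in D(\phi_\Omega)$. Taking $A=\Omega$ in \eqref{eq:mass}, we see that $Q=\PP$ on $\K$, so $Q\in\bigtriangleup^{\PP}(\F|\K)$. Together with \eqref{eq:local}, this gives, for all $A\in\K$ and $Y\in\X$,
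\[
\E\big[\one_A\,\E^Q[Y|\K]\big]=\E^Q[\one_AY]=\E[Z\one_AY]\geq\phi_\Omega(\one_AY)=\E[\one_Ah(Y)].
\]
Hence $\E^Q[Y|\K]\geq h(Y)$, both sides being $\K$-measurable. Finally, given $Y$, Lemma \ref{lem:scalar} lets us choose $Z\in D(\phi_\Omega)$ with $\E[ZY]=\phi_\Omega(Y)$. For this choice $\E^Q[Y|\K]$ and $h(Y)$ have the same mean, so they are equal.
\end{proof}

\section{Proofs and Auxiliary Results}

\begin{lemma}\label{lem:reduction}
A mapping $H:\X^n\times\Sigma\to\X^n$ satisfies IF, OA, FP, SI, IA, and IB if and only if there are $\G^S$-valuations $h^{S|\G}$, indexed by $S\in\X$ and $\G\in\Sigma$, such that
\begin{equation}\label{eq:reduced}
H_i(\Xvec|\G)=h^{S^{\Xvec}|\G}(X_i)\qquad\text{for all }\Xvec,\ \G,\text{ and }i.
\end{equation}
\end{lemma}

\begin{proof}
Assume the six conditions. Fix $S$ and $\G$, and consider only profiles with total $S$. For each $i$, choose some $j\neq i$, and let the remaining agents transfer their endowments to $j$ one at a time. By OA, the payoff of $i$ does not change, and the final profile is $X_i\evec^{(i)}+(S-X_i)\evec^{(j)}$. Hence $H_i(\Xvec|\G)=h_i(X_i)$ for some $h_i:\X\to\X$.

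As $n\geq3$, any two distinct agents $i$ and $j$ can be given arbitrary endowments $X$ and $Y$, with a third agent holding $S-X-Y$. The other conditions now read as follows.
\begin{enumerate}
\item IF gives $h_i(X)\geq h_j(Y)$ whenever $X\geq Y$. The case $X=Y$ shows that all the $h_i$ equal one mapping $h$, and the general case shows that $h$ is monotone.
\item IA and IB say that $h$ takes values in $L^1(\G^S)$ and fixes each element of this space. In particular, $h(0)=0$.
\item FP, when $i$ holds $X+Y$ and transfers $Y$ to an agent $j$ who holds $0$, gives
\[
h(X)+h(Y)\leq h(X+Y)+h(0)=h(X+Y).
\]
\item SI, when $i$ holds $X$ and $j$ holds $0$, gives $h(\alpha X)=\alpha h(X)$ for $\alpha\in[0,1]$. For $\alpha>1$, apply this identity to the scalar $1/\alpha$ and the endowment $\alpha X$.
\end{enumerate}
Thus $h^{S|\G}:=h$ is a $\G^S$-valuation.

Conversely, assume \eqref{eq:reduced}. A transfer preserves the total, so the same valuation $h$ applies before and after it. This gives OA. FP becomes $h(X_i-T)+h(T)\leq h(X_i)+h(0)$, and SI becomes $h(\alpha X_i)=\alpha h(X_i)$; both hold by superlinearity. IF holds by monotonicity. IA and IB hold because $h$ maps into $L^1(\G^S)$ and fixes its elements.
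\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\

\noindent\underline{$[(i)\implies(iii)]$}: The conditions in (iii) are among those in (i).

\medskip

\noindent\underline{$[(iii)\implies(ii)]$}: Lemma \ref{lem:reduction} gives \eqref{eq:reduced}. Proposition \ref{prop:conditional}, applied to each $h^{S|\G}$ with $\K=\G^S$, gives \eqref{eq:main} together with the last assertion of the theorem.

\medskip

\noindent\underline{$[(ii)\implies(i)]$}: Fix $S$ and $\G$, and put $\K:=\G^S$. For $X\in\X$, let
\[
h(X):=\inf_{Q\in\Q(S,\G)}\E^Q[X|\K]=H_1(X,S-X,0,\ldots,0|\G)\in\X.
\]
Since $Q\ll\PP$ and $Q=\PP$ on $\K$, each $\E^Q[\,\cdot\,|\K]$ is a well-defined monotone linear mapping from $\X$ to $L^1(\K)$ that fixes the elements of $L^1(\K)$. Their infimum $h$ is therefore monotone and superlinear, and it fixes the same elements.

Conditioning the inequality $h(X)\leq\E^Q[X|\K]$ on $\K$ under $\PP$ gives $\E[h(X)|\K]\leq\E^Q[X|\K]$ for every $Q$. Hence $\E[h(X)|\K]\leq h(X)$. The two sides have the same mean, so they are equal, and $h(X)$ is $\K$-measurable. Thus $h$ is a $\K$-valuation and \eqref{eq:reduced} holds. By Lemma \ref{lem:reduction}, $H$ satisfies IF, OA, FP, SI, IA, and IB. Four conditions remain.
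\begin{enumerate}
\item \underline{AA} follows from \eqref{eq:reduced}, because permutations preserve the total.
\item \underline{ZP} is the identity $h(0)=0$.
\item \underline{Feasibility}. If $S^{\Xvec}=S$, then $\sum_ih(X_i)\leq h(S)=S$.
\item \underline{CA}. If $Y_m\downarrow Y$ in $\X$, then $h(Y_m)$ decreases, and conditional monotone convergence under each $Q$ gives
\[
\inf_mh(Y_m)=\inf_Q\inf_m\E^Q[Y_m|\K]=\inf_Q\E^Q[Y|\K]=h(Y).
\]
\end{enumerate}
This completes the proof. \qed

\subsection{Proof of Corollary \ref{cor:linear}}\

\noindent Assume the six conditions of the corollary. As FP* implies FP, Theorem \ref{thm:main} provides sets $\Q(S,\G)$. Item (3) in the proof of Lemma \ref{lem:reduction} is now an equality, so $h=h^{S|\G}$ is additive. Any one $Q\in\Q(S,\G)$ then satisfies
\[
h(X)\leq\E^Q[X|\G^S]=-\E^Q[-X|\G^S]\leq-h(-X)=h(X)
\]
for all $X\in\X$, so $\Q(S,\G)$ may be replaced by $\{Q\}$. Conversely, if the sets are singletons, then FP* holds by linearity, and the other five conditions hold by Theorem \ref{thm:main}. \qed

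\end{document}
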